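# Byzantine-resilient federated Gaussian process regression with near-optimal error for arbitrary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much accuracy Byzantine agents can take from federated Gaussian process regression (GPR). There are $n$ agents, each holding $t$ samples with noise variance $\sigma^2$. Each agent is Byzantine with probability $\alpha<1/2$. The inputs are known to the cloud but otherwise arbitrary, so different agents may explore different regions. We give a polynomial-time algorithm, with one message per agent, whose mean squared error is at most polylogarithmic factors times
$$\text{(error of centralized GPR on all the uncorrupted data)}+\sigma^2\alpha^2/t .$$
The second term depends neither on the kernel nor on how the agents' inputs differ. For every kernel bounded below by a positive constant and every choice of inputs, we prove a matching lower bound against all protocols.

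## 1 Introduction

Fleets of vehicles and networks of sensors often learn one unknown field together. GPR is a standard tool for this task, and a federated architecture lets the agents keep their measurements while a cloud combines short summaries. Collaboration is most useful when the agents see different things. That is also when it is hardest to secure, because an unusual report may come from an attacker or from a benign agent that has visited an unusual place. We ask how close a secure network can come to centralized GPR when nothing is assumed about where its agents sample.

*Literature review.* Zhang, Yuan and Zhu (2025) combine nearest-neighbor GPR at the agents, a trimmed product of experts at the cloud, and a final fusion step. Their method tolerates a Byzantine fraction below $1/4$. Its error bound is governed by the agent with the worst coverage, and it does not tend to zero as $t$ or $n$ grows.

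For $p$-dimensional models with identically distributed data, Yin et al. (2018) prove a lower bound of order $p/(nt)+\alpha^2/t$ on the squared error. Their coordinatewise rules lose a factor of $p$. Zhu et al. (2023) attain $p/(nt)+\alpha/t$ up to logarithms, under a bounded-covariance assumption. For heterogeneous agents, the usual analyses bound the dissimilarity of the benign gradients. They yield an error floor and a breakdown point that deteriorate with this bound (Karimireddy et al., 2022; Allouah et al., 2023). Toso et al. (2026) derive such bounds for regression when the agents share an input covariance.

The closest work without distributional assumptions is Chen et al. (2021). They allow arbitrary inputs and corrupt each response independently, which corresponds to $t=1$ here. They reach breakdown point $1/2$ and asymptotic squared error of order $\sigma^2\alpha^2\log(1/\alpha)$, with additional terms that decay as slowly as $n^{-1/4}$. They also treat non-Gaussian noise and adaptive inputs, which we do not. They do not treat the corruption of whole agents, where the attack term should fall as $1/t$.

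*Contributions and distinctions.* We show that heterogeneity of the inputs costs only logarithmic factors, both statistically and in polynomial time. The guarantee compares with full GPR on the same kernel and inputs, holds at every sample size, and covers every $\alpha<1/2$. To our knowledge, no polynomial-time method was known to attain $p/(nt)+\alpha^2/t$ up to logarithms for arbitrary inputs, even with a linear kernel.

Our model differs from that of Zhang et al. (2025) in three ways. The Byzantine set is random, the cloud knows the inputs, and the error is a mean square. Theorem 3 shows that the stated rate is impossible if the adversary may choose its agents after seeing the inputs.

Several ingredients have precedents. Limiting leverage by reweighting appears in Dunagan and Vempala (2004) and Cohen et al. (2015). Detecting attacks through excess variance is due to Diakonikolas et al. (2016) and Lai et al. (2016), and Hopkins et al. (2020) cast it as regret minimization. Lemma 3 combines chaining in the style of Rudelson (1999) with the offset symmetrization of Liang et al. (2015). The new ingredients are the test (5)–(6), which judges each agent on a scale set by the cloud's uncertainty about that agent's inputs, and its analysis in Lemmas 4–6.

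*Notations and notions.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$. The symbols $C$ and $c$ denote positive universal constants whose values may change.

## 2 Preliminary

Let $\eta\sim\mathcal{GP}(0,\ker)$ be jointly measurable, with separable reproducing kernel Hilbert space $\mathbb H$. Suppose $\eta$ is observed at finitely many inputs with independent $\mathcal N(0,\sigma^2)$ noise. Let $K$ be the Gram matrix divided by $\sigma^2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\sigma_{\rm GP}^2(z)$ be the posterior variance of $\eta(z)$. The *effective dimension* is
$$d=\sum_j\frac{\lambda_j}{1+\lambda_j}.$$
The sum of $\sigma^2_{\rm GP}$ over the observed inputs equals $\sigma^2d$.

We use three standard facts.

**(F1)** A centered Gaussian vector $g$ satisfies $\mathbb P(\|g\|^2>x\,\mathbb E\|g\|^2)\le2e^{-x/4}$.

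**(F2)** (Hsu et al., 2012.) Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le b$. Suppose $\sum_j\mathbb EX_j^2$ has norm at most $v$ and trace at most $kv$. For $x\ge3$, we have $\lambda_{\max}(\sum_jX_j)\le\sqrt{2vx}+bx/3$ except with probability $ke^{-x/2}$. Compression to finite-dimensional subspaces extends this to separable Hilbert spaces.

**(F3)** (Dual Sudakov and Dudley inequalities; Ledoux and Talagrand, 1991; Vershynin, 2018.) The covering numbers of the Euclidean unit ball in a seminorm $\|\cdot\|_*$ satisfy $\sqrt{\log N(r)}\le C\,\mathbb E\|g\|_*/r$, where $g$ is standard Gaussian. Consider a process that vanishes at some point and has sub-Gaussian increments for a metric. With probability at least $1-2e^{-x^2}$, its absolute value is everywhere at most $C(\int_0^\infty\sqrt{\log N(r)}\,dr+x\cdot\text{diameter})$, computed in that metric.

## 3 Problem formulation

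### 3.1 Network model

Agents $1,\dots,n$ communicate only with a cloud. At time $s$, agent $i$ observes $\eta(z_i(s))$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Assumption 1.** The kernel and $\sigma$ are known, and $\sigma_f^2=\sup_z\ker(z,z)<\infty$. The inputs are known to the cloud and are independent of $\eta$ and the noise.

Put $\kappa=\sigma_f^2/\sigma^2$. We consider two settings at time $t$.

- *Fixed inputs.* The inputs are arbitrary, and $\nu_i$ is the empirical distribution of $z_i(1),\dots,z_i(t)$.
- *Random inputs.* The inputs are independent, with $z_i(s)\sim\nu_i$. The distributions $\nu_i$ are arbitrary and need not be known.

### 3.2 Attack model

**Assumption 2.** Each agent belongs to the Byzantine set $\mathcal B$ with probability $\alpha\le\frac12-\varepsilon$, where $\alpha$ and $\varepsilon>0$ are known. These events are independent of each other and of $\eta$, the inputs and the noise.

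The other agents form the benign set $\mathcal H$. Byzantine agents may collude and send anything. They may know $\eta$, all the data and all the randomness of the algorithm.

### 3.3 Objective

If benign agent $i$ outputs $\tilde\eta_i$ at time $t$, define
$$\mathrm{Err}(t)=\frac1n\sum_{i\in\mathcal H}\int(\tilde\eta_i-\eta)^2d\nu_i,\qquad 
\mathrm{Err}_0(t)=\frac1n\sum_{i=1}^n\mathbb E\int\sigma_{\rm GP}^2\,d\nu_i .$$
Here $\sigma^2_{\rm GP}$, like $K$ and $d$, refers to all $nt$ uncorrupted samples. Thus $\mathrm{Err}_0$ is the Bayes error without attacks. For fixed inputs it equals $\sigma^2d/(nt)$. We seek the smallest achievable $\mathrm{Err}(t)$.

## 4 Near-optimal Byzantine-resilient federated GPR

### 4.1 Algorithm statement

We keep the three-module architecture of Zhang et al. (2025) and replace each module. Fix $t$ and $\delta\in(0,1)$. For a sufficiently large universal constant $C_0$, set
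$$M=\frac{2nt(1+\kappa)}{\varepsilon\delta},\qquad L=\lceil C_0\varepsilon^{-2}\log M\rceil,$$
$$\Delta_0^2=Lnt(1+\kappa),\qquad\Delta_*^2=L^{10}(d+\alpha^2n+1).$$

#### 4.1.1 Agent-based local GPR

Steps 1 and 2 use only the inputs. The cloud carries them out and distributes the results.

*Step 1: features.* Let $\theta_1,\theta_2,\dots$ be the principal components of the vector $(\eta(z_i(s))/\sigma)_{i,s}$, normalized to variance one. Let $D$ be the number of eigenvalues $\lambda_j\ge1$. Put $\theta=(\theta_1,\dots,\theta_D)$ and $\phi(z)=\operatorname{Cov}(\theta,\eta(z))$. Then $\eta=\phi^{\mathsf T}\theta+\eta^\perp$, with $\eta^\perp$ independent of $\theta$. (If $D=0$, all predictions below are zero.)

After division by $\sigma$, the observations of agent $i$ are
$$y_i=\Phi_i\theta+m_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,I_t).$$
The rows of $\Phi_i$ are $\phi(z_i(s))^{\mathsf T}/\sigma$, and the entries of $m_i$ are $\eta^\perp(z_i(s))/\sigma$. Put $V_i=\Phi_i^{\mathsf T}\Phi_i$.

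*Step 2: limiting each agent's influence.* For $R\succ0$, let $V_i[R]=\Phi_i^{\mathsf T}(I+\Phi_iR^{-1}\Phi_i^{\mathsf T})^{-1}\Phi_i$. Equivalently,
$$v^{\mathsf T}V_i[R]v=\min_\beta\{\|\Phi_i(v-\beta)\|^2+\beta^{\mathsf T}R\beta\}.\tag{1}$$
Start from $S_0=I+\sum_iV_i$ and iterate $S_{j+1}=I+\sum_iV_i[S_j/L]$ until $S_{j+1}\succeq S_j/2$. Set $R=S_j/L$, $S=S_{j+1}$ and
$$T_i=(I+\Phi_iR^{-1}\Phi_i^{\mathsf T})^{-1/2},\quad A_i=T_i\Phi_iS^{-1/2},\quad P_i=A_i^{\mathsf T}A_i,\quad P_0=S^{-1}.$$

*Step 3: message.* Agent $i$ draws an independent $\xi_i'\sim\mathcal N(0,I_t)$ and sends
$$\mu_i=A_i^{\mathsf T}\big(T_iy_i+(I-T_i^2)^{1/2}\xi_i'\big)\in\mathbb R^D .$$
With $w=S^{1/2}\theta$, a benign message has the form
$$\mu_i=A_i^{\mathsf T}(A_iw+T_im_i+\bar\xi_i),\tag{2}$$
where the $\bar\xi_i$ are independent standard Gaussian vectors, independent of $\eta$.

**Lemma 1.** We have $D+\sum_i\mathbb E\|m_i\|^2\le2d$, $\operatorname{Var}\eta^\perp(z)\le2\sigma_{\rm GP}^2(z)$ and $\|\phi^{\mathsf T}v\|_{\mathbb H}=\|v\|$. Step 2 stops within $1+nt\kappa$ iterations, and
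$$S\succeq I,\qquad R\succeq S/L,\qquad P_0+\sum_{i=1}^nP_i=I,\qquad \|P_i\|\le2/L\ \ (i\ge1).\tag{3}$$

The proof is in Section 5.1.

#### 4.1.2 Cloud-based aggregated GPR

The cloud replaces every message of norm above $\Delta_0$ by zero. It sets
$$d_i=\operatorname{tr}P_i+\mathbb E\|m_i\|^2+n^{-2},\qquad c_i=\alpha+\sqrt{d_i}+d_i.\tag{4}$$
Thus $\sum_id_i\le2d+1$ and $c_i\ge1/n$.

The following test takes a guess $w'$ and a matrix $X\succeq0$ that represents the uncertainty of the guess.

**Test$(w',X)$.** Put $x_i=\operatorname{tr}(P_iX)$. Draw $U\in\mathbb R^{D\times L}$ with independent $\mathcal N(0,(1+\varepsilon/8)X/L)$ columns, repeating until
$$\|U\|_F^2\le(1+\varepsilon/4)\operatorname{tr}X\quad\text{and}\quad\|A_iU\|_F^2\ge x_i\ \text{ for all } i.$$
With $r_i=\mu_i-P_iw'$ and $\rho_i=r_i^{\mathsf T}Xr_i$, compute
$$b_i=\|A_iU\|_F^2+L^8c_i,\qquad\psi_i=\Big(\frac{\rho_i-L^4x_i}{b_i^2}-\frac1L\Big)_+,\qquad\omega_i=\frac1{1+\psi_i}.\tag{5}$$
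Return $g=2\sum_i\omega_ir_i-2P_0w'$ and $E=\sum_iE_i$, where
$$E_i=\frac{\omega_ir_ir_i^{\mathsf T}+\big((1-\omega_i)L^4-1\big)P_i}{b_i}.\tag{6}$$

**Aggregation.** Start with $\hat w=0$ and $\Delta=\Delta_0$. While $\Delta>\Delta_*$, perform the following stage.

1. Let $\mathcal K=\{(u,Y):Y\succeq uu^{\mathsf T},\ \operatorname{tr}Y\le\Delta^2\}$, a compact convex set. Let $(u_1,Y_1)=(0,0)$.
2. For $j=1,\dots,J$, obtain $(g_j,E^{(j)})$ from Test$(\hat w+u_j,\,Y_j-u_ju_j^{\mathsf T})$. Let $(u_{j+1},Y_{j+1})$ be the Euclidean projection onto $\mathcal K$ of
$$(u_j,Y_j)+\varsigma\,(g_j-2E^{(j)}u_j,\ E^{(j)}).$$
3. Replace $\hat w$ by $\hat w+J^{-1}\sum_{j\le J}u_j$, and $\Delta^2$ by $(1-\varepsilon/4)\Delta^2$.

The number $J$ and the step size $\varsigma$ are specified at the end of Section 5.2. Finally, the cloud broadcasts $\hat\theta=S^{-1/2}\hat w$.

#### 4.1.3 Agent-based fused GPR

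Agent $i$ performs Gaussian regression on its own data, with prior mean $\hat\theta$ and prior covariance $R^{-1}$:
$$\beta_i=(V_i+R)^{-1}\Phi_i^{\mathsf T}(y_i-\Phi_i\hat\theta),\qquad\tilde\eta_i=\phi^{\mathsf T}(\hat\theta+\beta_i).$$
This restores the local information that Step 2 withheld from the cloud.

### 4.2 Performance guarantee

Assumptions 1 and 2 are in force unless stated otherwise.

**Theorem 1** (Cloud-based aggregated GPR). The algorithm runs in expected time polynomial in $n$, $t$, $\kappa$ and $L$. For any inputs, with probability at least $1-\delta$, and whatever the Byzantine agents send,
$$(\hat\theta-\theta)^{\mathsf T}S(\hat\theta-\theta)\le L^{10}(d+\alpha^2n+1).$$

**Theorem 2** (Agent-based fused GPR). Let
$$\mathcal R(t)=\mathrm{Err}_0(t)+\frac{\sigma^2\alpha^2}{t}+\frac{\sigma^2}{nt}.$$

**Part I** (Fixed inputs). Under every attack, $\mathrm{Err}(t)\le CL^{10}\mathcal R(t)$ with probability at least $1-\delta$. The same bound holds in expectation.

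**Part II** (Random inputs). Under every attack, $\mathbb E\,\mathrm{Err}(t)\le C(1+\kappa)L^{12}\mathcal R(t)$.

**Theorem 3** (Lower bounds). Consider any protocol, with unlimited computation and communication.

**Part I.** In either input setting, some attack forces $\mathbb E\,\mathrm{Err}(t)\ge\frac12\mathrm{Err}_0(t)$.

**Part II.** Suppose $\ker\ge k_0\sigma_f^2>0$ everywhere and $\kappa t\ge1$. For every choice of fixed inputs, or of distributions $\nu_i$, some attack forces $\mathbb E\,\mathrm{Err}(t)\ge ck_0^2\sigma^2\alpha^2/t$.

**Part III.** Suppose instead that the adversary may choose any set of at most $\alpha n$ agents, where $\alpha n\ge1$. If some two inputs have a nonsingular Gram matrix, there are fixed inputs on which it can force $\mathbb E\,\mathrm{Err}(t)\ge c\sigma^2\alpha/t$ for all sufficiently large $t$.

The proofs are in Sections 5.2–5.4.

The kernel condition in Part II holds for squared-exponential and Matérn kernels on compact domains. Under the hypotheses of Part II we have $d\ge k_0/2$, so the last term of $\mathcal R$ is absorbed by the first. Hence, for a fixed kernel, noise level and $\varepsilon$, **the optimal error is $\mathrm{Err}_0(t)+\sigma^2\alpha^2/t$ up to powers of $\log(nt)$, for every choice of inputs.** In particular, once $d\ge\alpha^2n$, the benign agents match centralized attack-free GPR up to these factors.

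**Remark 1** (Streaming data). Using confidence $\delta/(t(t+1))$ at time $t$ makes Theorem 1 and Part I of Theorem 2 hold at all times simultaneously. For random inputs, $\mathbb E\,\mathrm{Err}(t)$ is the expected squared error at the next inputs, so Part II can be summed to bound the cumulative online loss.

**Remark 2** (Fixed Byzantine sets). The upper bounds use the randomness of $\mathcal B$ only through (7) below. They hold for any fixed set satisfying (7). When the agents have identical inputs, every set of at most $\alpha n$ agents qualifies.

## 5 Proofs

An event has *high probability* if it fails with probability at most $e^{-c\varepsilon^2L}$. For large $C_0$, this property survives a union of polynomially many (in $M$ and $L$) failure events, and it implies probability at least $1-\delta$. We condition on the inputs in Sections 5.1 and 5.2.

### 5.1 Proof of Lemma 1

First, $D+\sum_i\mathbb E\|m_i\|^2=\sum_j\min\{\lambda_j,1\}\le2d$. The $\theta_j$ are independent under the posterior, with variances $1/(1+\lambda_j)$. The part of $\eta$ independent of all the $\theta_j$ is not observed. Each component of $\eta^\perp(z)$ therefore keeps at least half of its variance. The coordinates of $\phi$ are orthonormal in $\mathbb H$ because the $\theta_j$ are orthonormal random variables.

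By (1), $V_i[R]$ is increasing in $R$ and is dominated by both $V_i$ and $R$. So the $S_j$ decrease and dominate $I$. Each iteration that does not stop at least halves the determinant, and $\log_2\det S_0\le\operatorname{tr}K\le nt\kappa$. At termination, $S/L\preceq R\preceq2S/L$. Together with $V_i[R]\preceq R$, this gives (3). ∎

### 5.2 Proof of Theorem 1

*Roadmap.* For a call of Test, put
$$h=w-w',\qquad Q=\langle g,h\rangle+\operatorname{tr}\big(E(hh^{\mathsf T}-X)\big).$$
We show that $Q$ is positive whenever $\|h\|$ is close to the current radius or exceeds it. Gradient ascent makes the average of $Q$ small, so the radius contracts. Lemma 2 controls the Byzantine set. Lemmas 3 and 4 control the benign noise uniformly over all calls, since the adversary influences which calls are made. Lemma 5 bounds each agent's contribution, and Lemma 6 adds these contributions.

**Lemma 2.** With high probability,
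$$\sum_{\mathcal B}P_i\preceq\frac{1-\varepsilon}2I,\qquad\sum_{\mathcal B}\frac{P_i}{c_i}\preceq LI,\qquad\sum_{\mathcal B}c_i\le CL(d+\alpha^2n+1).\tag{7}$$
Also with high probability, $w$ and all benign messages have norm at most $\Delta_0$, and
$$\|m_i\|^2\le Ld_i\ \text{ for all } i,\qquad\Big\|\sum_{\mathcal H}A_i^{\mathsf T}(T_im_i+\bar\xi_i)-P_0w\Big\|^2\le Ld.\tag{8}$$

*Proof.* The first sum in (7) has mean at most $\alpha I$. Its summands and its variance have norm at most $2/L$. For the second sum, the mean, summands and variance all have norm at most one, because $c_i\ge\max\{\alpha,\|P_i\|\}$. Apply (F2) to both, with $k=D$.

For the third sum, let $c_i'=\alpha+\sqrt{d_i}$. Then $\alpha\sum_ic_i'\le\sum_ic_i'^2\le2(\alpha^2n+2d+1)$. By Hoeffding's inequality, $\sum_{\mathcal B}c_i'\le\alpha\sum_ic_i'+(L\sum_ic_i'^2)^{1/2}$ with high probability. Adding $\sum_id_i\le2d+1$ gives the claim.

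The other claims follow from (F1). Indeed, $w$ and the benign messages have second moments at most $nt(1+\kappa)$, and the last vector in (8) has second moment at most $4d$. ∎

In the next two lemmas we also condition on $\eta$ and $\mathcal B$. All sums in them run over $\mathcal H$.

**Lemma 3.** Let $k\le2L$, and put $\pi_i(Z)=(A_iZ,\bar\xi_i^{\mathsf T}A_iZ)$ for $Z\in\mathbb R^{D\times k}$. Let $F_i$ and $G_i\ge0$ be fixed functions of polynomial growth that vanish at zero and satisfy
$$|F_i(\pi)-F_i(\pi')|\le d_i^{-1/2}\|\pi-\pi'\|_F\,\big(G_i(\pi)+G_i(\pi')\big).$$
Fix $\lambda,\Delta>0$. With probability at least $1-e^{-L}$, for all $\|Z\|_F\le4\Delta$,
$$\Big|\sum(F_i-\mathbb EF_i)\Big|\le\lambda\sum(G_i^2+\mathbb EG_i^2)+CL^4\Delta^2/\lambda,$$
where the functions are evaluated at $\pi_i(Z)$.

*Proof.* Multiplying $F_i$ and $G_i$ by $\lambda$ reduces the claim to $\lambda=1$. With independent random signs $s_i$, define
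$$\mathcal S=\sup_Z\Big\{\Big|\sum(F_i-\mathbb EF_i)\Big|-\sum(G_i^2+\mathbb EG_i^2)\Big\},\qquad
\mathcal S'=\sup_Z\Big\{\Big|\sum s_iF_i\Big|-\sum G_i^2\Big\}.$$
Both are nonnegative. Introduce an independent copy of the noise, apply Jensen's inequality, and exchange the two copies at random for each $i$. The subtracted term is invariant under these exchanges. Hence $(\mathbb E\mathcal S^L)^{1/L}\le2(\mathbb E\mathcal S'^L)^{1/L}$.

Condition on the noise, and set
$$\Gamma^2=1+\max_i\|A_i^{\mathsf T}\bar\xi_i\|^2/d_i,\qquad\|Z\|_*=\max_id_i^{-1/2}\|\pi_i(Z)\|_F.$$
Each term of the second maximum is $\Gamma$-Lipschitz in $Z$. For standard Gaussian $Z$, its second moment is at most $k\Gamma^2$. Gaussian concentration gives $\mathbb E\|Z\|_*\le C\Gamma\sqrt L$. By (F3) and the volumetric bound, the ball $\|Z\|_F\le4\Delta$ satisfies
$$\log N(r)\le\min\{CL\Gamma^2\Delta^2/r^2,\ Dk\log(1+C\Gamma\Delta/r)\}.$$
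Its diameter is at most $8\Gamma\Delta$. Its entropy integral is therefore at most $C\Gamma\Delta\sqrt L\log(2Dk)\le C\Gamma\Delta L^{3/2}$.

On the set where $\sum G_i^2\le s^2$, the process $\sum s_iF_i$ has sub-Gaussian increments for the metric $2s\|\cdot\|_*$. By (F3), its absolute value there is at most $Cs\Gamma\Delta(L^{3/2}+x)$, except with probability $2e^{-x^2}$.

Use this with $s=2^j\Gamma\Delta$ and $x=x_0+c2^j$, for all $j\ge0$ and a small $c$. The bound is then at most $s^2/4+C\Gamma^2\Delta^2(L^3+x_0^2)$. For each $Z$, choose the least admissible $j$; then either $j=0$ or $\sum G_i^2\ge s^2/4$. A union bound yields
$$\mathcal S'\le C\Gamma^2\Delta^2(L^3+x_0^2)$$
except with conditional probability $Ce^{-x_0^2}$. By (F1), $(\mathbb E\Gamma^{2L})^{1/L}\le CL$. Thus $(\mathbb E\mathcal S^L)^{1/L}\le CL^4\Delta^2$, and Markov's inequality completes the proof. ∎

For arbitrary $v,h\in\mathbb R^D$ and $U\in\mathbb R^{D\times L}$, define $b_i$ by (5) and put
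$$a_i=\|A_iv\|^2,\quad\zeta_i=A_ih+T_im_i,\quad e_i=\langle A_iv,\zeta_i\rangle,\quad q_i=\langle A_iv,\bar\xi_i\rangle .$$
Let $\bar q_i$ be $q_i$ clipped to $[-\sqrt{La_i},\sqrt{La_i}]$. Let $\chi_i$ be $2-\sqrt{a_i}/L$ clipped to $[0,1]$. So $\chi_i=1$ when $a_i\le L^2$, and $\chi_i=0$ when $a_i\ge4L^2$. Write $\mathbf 1_i$ for the indicator of $a_i\le4L^2$, and set
$$\tau_i=q_i^2-\bar q_i^2,\qquad f_i=\bar q_i^2-a_i+2e_i\bar q_i,\qquad\Omega_i=\mathbf 1_i\frac{a_i(a_i+\|\zeta_i\|^2)}{b_i}.$$

**Lemma 4.** Fix $\Delta>0$. With high probability, whenever $\|v\|,\|h\|,\|U\|_F\le2\Delta$,
$$\sum\frac{\tau_i}{b_i}\le\frac{C\Delta^2}{L^3},\qquad\Big|\sum\frac{\chi_if_i}{b_i}\Big|\le\frac CL\Big(\Delta^2+\sum\Omega_i\Big).\tag{9}$$

*Proof.* Apply Lemma 3 with $Z=v$,
$$F_i=c_i^{-1}\big(|q_i|-\tfrac12\sqrt{La_i}\big)_+^2,\qquad G_i=\sqrt{LF_i},\qquad\lambda=1/(2L).$$
The hypothesis holds because $\sqrt{F_i}$ is $\sqrt{L/d_i}$-Lipschitz. We obtain $\sum F_i\le3\sum\mathbb EF_i+CL^5\Delta^2$. Since $q_i\sim\mathcal N(0,a_i)$, we have $\mathbb EF_i\le Cne^{-L/8}a_i$. Moreover, $\sum a_i\le4\Delta^2$, $\tau_i\le4c_iF_i$ and $b_i\ge L^8c_i$. This proves the first inequality.

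For the second, take $Z=(v,h,U)$ and $F_i=\chi_if_i/b_i$. We verify the hypothesis of Lemma 3, suppressing the index $i$. Consider two arguments at distance $\varrho$, and mark the values at the second with primes.

The function $\bar q$ is $2\sqrt L$-Lipschitz. Also $|\chi-\chi'|\le\varrho/L$ and $|f|\le2La(1+\|\zeta\|)$. Suppose $a\le a'$. Then
$$|\bar q^2-\bar q'^2|+|a-a'|\le CL\sqrt{a'}\,\varrho.$$
Writing $e\bar q=\langle\bar qA_iv,\zeta\rangle$ and changing $\zeta$ first gives
$$|e\bar q-e'\bar q'|\le\big(\sqrt L\,a+3\sqrt{La'}\,\|\zeta'\|\big)\varrho .$$
Since $\chi f-\chi'f'=(\chi-\chi')f+\chi'(f-f')$, it follows that
$$|\chi f-\chi'f'|\le\varrho\,(H+H'),\qquad H=CL\sqrt a\,(1+\sqrt a+\|\zeta\|)\mathbf 1 .$$
This conclusion is symmetric in the two arguments.

Next, $\sqrt b$ is $1$-Lipschitz. For $b\le b'$ we have $1/b-1/b'\le2\varrho\,b^{-3/2}$, and therefore
$$|F-F'|\le\varrho\,\big(H/b+H'/b'+2|\chi f|\,b^{-3/2}\big).$$
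The hypothesis thus holds with $G_i$ defined by
$$G_i^2=CL^2\frac{d_i}{b_i^2}\,a_i(1+a_i+\|\zeta_i\|^2)\Big(1+\frac{a_i}{b_i}\Big)\mathbf 1_i,$$
which does not depend on the noise.

By (4), $d_i/b_i\le L^{-8}$ and $d_i/b_i^2\le L^{-16}$. Expanding the product and using $a_i\le4L^2$ gives $G_i^2\le CL^{-6}(a_i+\Omega_i)$. Finally, $\mathbb E\bar q_i=0$, so $|\mathbb EF_i|\le Cne^{-L/4}a_i$. Lemma 3 with $\lambda=L^5$ proves the claim. ∎

Now consider a call of Test with $h=w-w'$. Put $a_i=\|A_ih\|^2$ and
$$p_i=\langle h,r_i\rangle,\qquad\hat p_i=\min\{|p_i|,L\sqrt{a_i}\},\qquad Q_i=2\omega_ip_i+\operatorname{tr}\big(E_i(hh^{\mathsf T}-X)\big).$$
Then $Q=\sum_iQ_i-2\langle h,P_0w'\rangle$.

**Lemma 5.** Every message satisfies
$$Q_i\ge-\Big(1+\frac1L\Big)b_i-\frac{a_i+L^4x_i}{b_i},\tag{10}$$
$$Q_i\ge2p_i+\frac{\hat p_i^2-a_i}{b_i}-\frac{\rho_i-x_i}{b_i}.\tag{11}$$

*Proof.* Suppress $i$ and let $\Psi=(\rho-L^4x)/b^2$. By (6),
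$$Q_i=\omega\Big[2p+\frac{p^2-L^4a}b-b\Psi\Big]+\frac{(L^4-1)(a-x)}b .$$
Since $2p+p^2/b\ge-b$ and $\omega(1+\Psi)\le1+1/L$, we get (10).

For (11), use $1-\omega=\omega\psi$. The left side minus the right side, multiplied by $b/\omega$, equals
$$p^2-\hat p^2+\psi\,\big(b^2\Psi-2bp+L^4a-\hat p^2\big).$$
This is nonnegative if $\psi=0$. Otherwise $\Psi=\psi+1/L$. We have $p^2-\hat p^2\ge(|p|-\hat p)^2$ and $L^4a-\hat p^2\ge L\hat p^2$. So the expression is at least
$$(|p|-\hat p-b\psi)^2+\psi\,\big(b/\sqrt L-\sqrt L\,\hat p\big)^2\ge0.\qquad∎$$

**Lemma 6.** Let $\Delta\ge\Delta_*$, and suppose the events of Lemmas 2 and 4 hold. Every call of Test with $\|h\|\le2\Delta$ and $\operatorname{tr}X\le\Delta^2$ satisfies
$$2Q\ge\|h\|^2-(1-\varepsilon/2)\Delta^2.$$

*Proof.* Write $\iota=L^{-1/2}$. For a benign agent and any $v$, (2) gives $\langle v,r_i\rangle=e_i+q_i$. In the notation of Lemma 4,
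$$\langle v,r_i\rangle^2-a_i=e_i^2+f_i+2e_i(q_i-\bar q_i)+\tau_i.$$
We have $(q_i-\bar q_i)^2\le\tau_i$ and $|f_i|\le La_i+2|e_i|\sqrt{La_i}$. Also $La_i\le a_i^2/L$ whenever $\chi_i<1$. Hence, for $0<\gamma\le1$,
$$\big|\langle v,r_i\rangle^2-a_i-e_i^2-\chi_if_i\big|\le2\gamma e_i^2+\frac2\gamma\Big(\frac{a_i^2}L+\tau_i\Big).\tag{12}$$
We sum the three terms of (11) over $\mathcal H$.

*Term 1.* By (2) and (8),
$$2\sum_{\mathcal H}p_i-2\langle h,P_0w'\rangle\ge2\sum_{\mathcal H}\|A_ih\|^2+2h^{\mathsf T}P_0h-\iota\Delta^2.$$

*Term 2.* Take $v=h$. We claim that
$$\hat p_i^2-a_i\ge\chi_if_i+\tfrac18\mathbf 1_ia_i^2-2Lc_ia_i-8\tau_i.\tag{13}$$
If $\hat p_i=|p_i|$, this follows from (12) with $\gamma=1/4$, because (8) gives $e_i^2\ge a_i^2/2-Ld_ia_i$.

Otherwise the left side equals $(L^2-1)a_i$. The claim is immediate when $a_i>4L^2$. When $a_i\le4L^2$, we have $\|\zeta_i\|\le2L+\sqrt{Ld_i}$, so
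$$\chi_if_i+a_i^2/8\le(L+4L^{3/2}+L^2/2)a_i+2Lc_ia_i.$$
This proves (13).

Now $\Omega_i\le\mathbf 1_i(3a_i^2+2Ld_ia_i)/b_i$. Divide (13) by $b_i$, sum, and apply (9). The positive terms $\mathbf 1_ia_i^2/(8b_i)$ absorb the $a_i^2$ part of $(C/L)\Omega_i$. Therefore
$$\sum_{\mathcal H}\frac{\hat p_i^2-a_i}{b_i}\ge-\frac{C\Delta^2}L .$$

*Term 3.* Let $v$ be the sum of orthonormal eigenvectors of $X$, each multiplied by the square root of its eigenvalue and by an independent random sign. Then $\|v\|^2=\operatorname{tr}X$ and $\mathbb E_vvv^{\mathsf T}=X$. For this $v$ we have $\mathbb E_va_i=x_i$ and $\mathbb E_va_i^2\le3x_i^2$. Since $x_i\le b_i$,
$$\mathbb E_ve_i^2/b_i\le\|\zeta_i\|^2,\qquad\mathbb E_va_i^2/b_i\le3x_i,\qquad\mathbb E_v\Omega_i\le3x_i+\|\zeta_i\|^2 .$$
Apply (12) with $\gamma=\iota$, and then (9), to each value of $v$. Averaging and using $\sum_ix_i\le\Delta^2$ gives
$$\sum_{\mathcal H}\frac{\rho_i-x_i}{b_i}\le(1+C\iota)\sum_{\mathcal H}\|\zeta_i\|^2+C\iota\Delta^2\le\sum_{\mathcal H}\|A_ih\|^2+C\iota\Delta^2 .$$
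The last step uses $\sum_i\|m_i\|^2\le L(2d+1)$.

Combining the three terms with (3) and (7), we obtain
$$\sum_{\mathcal H}Q_i-2\langle h,P_0w'\rangle\ge h^{\mathsf T}\Big(I-\sum_{\mathcal B}P_i\Big)h-C\iota\Delta^2\ge\tfrac12\|h\|^2-C\iota\Delta^2.$$

For the Byzantine agents, (7) gives
$$\sum_{\mathcal B}b_i\le\tfrac12(1-\varepsilon)(1+\varepsilon/4)\Delta^2+C\Delta_*^2/L,\qquad\sum_{\mathcal B}\frac{a_i+L^4x_i}{b_i}\le\frac{C\Delta^2}{L^3}.$$
Thus (10) yields $\sum_{\mathcal B}Q_i\ge-\frac12(1-3\varepsilon/4)\Delta^2-C\iota\Delta^2$. For large $C_0$, the error terms total at most $\varepsilon\Delta^2/8$. ∎

We now complete the proof of Theorem 1. The algorithm uses at most $L^2$ radii, all deterministic. With high probability, Lemma 4 holds for all of them and Lemma 2 holds as well. Initially $\|w-\hat w\|\le\Delta_0$.

Suppose a stage begins with $u_*=w-\hat w$ and $\|u_*\|\le\Delta$. Then $(u_*,u_*u_*^{\mathsf T})\in\mathcal K$, and each call of Test satisfies the hypotheses of Lemma 6 with $h=u_*-u_j$. Expanding $hh^{\mathsf T}$ shows that the value of $Q$ in call $j$ is
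$$Q^{(j)}=\langle g_j-2E^{(j)}u_j,\ u_*-u_j\rangle+\operatorname{tr}\big(E^{(j)}(u_*u_*^{\mathsf T}-Y_j)\big).$$
So $\sum_jQ^{(j)}$ is the regret of projected gradient ascent against $(u_*,u_*u_*^{\mathsf T})$.

Let $G_0$ bound the norms of the gradients, and let $R_0$ bound the diameter of $\mathcal K$. With $\varsigma=R_0/(G_0\sqrt J)$, the regret is at most $G_0R_0\sqrt J$ (Zinkevich, 2003). Choose $J=\lceil(16G_0R_0/(\varepsilon\Delta^2))^2\rceil$. The average regret is then at most $\varepsilon\Delta^2/8$, even if the projections are computed only to inverse-polynomial accuracy. Lemma 6 and convexity give
$$\Big\|u_*-\frac1J\sum_ju_j\Big\|^2\le\frac1J\sum_j\|u_*-u_j\|^2\le(1-\varepsilon/4)\Delta^2.$$
By induction, the final estimate satisfies $\|\hat w-w\|\le\Delta_*$.

It remains to bound the running time. We always have $b_i\ge1/n$, $\|\mu_i\|\le\Delta_0$ and $\|w'\|\le C\Delta_0/\varepsilon$. Hence $G_0$, $R_0$ and $J$ can be chosen polynomial in $n,t,\kappa,L$. Each projection is a semidefinite program. By Bernstein's inequality for Gaussian quadratic forms and a union bound, each draw of $U$ succeeds with probability at least $1/2$. ∎

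### 5.3 Proof of Theorem 2

Let $v=\theta-\hat\theta$. The vector $\beta_i$ differs from the minimizer in (1) by $(V_i+R)^{-1}\Phi_i^{\mathsf T}(m_i+\xi_i)$. The Woodbury identity then gives
$$\|\Phi_i(v-\beta_i)\|^2+\beta_i^{\mathsf T}R\beta_i=v^{\mathsf T}V_i[R]v+\|(I-T_i^2)^{1/2}(m_i+\xi_i)\|^2.$$
The first terms on the right sum to at most $v^{\mathsf T}Sv$. Moreover,
$$\sum_i\operatorname{tr}(I-T_i^2)=\sum_i\operatorname{tr}(R^{-1}V_i[R])\le LD.$$
By (F1), the second terms sum to at most $L^2d$ with high probability. The proof of Theorem 1 therefore shows that, with high probability,
$$\sum_{\mathcal H}\big(\|\Phi_i(v-\beta_i)\|^2+\|\beta_i\|^2/L\big)\le2\Delta_*^2,\qquad\|v\|^2\le\Delta_*^2.\tag{14}$$

Failure events are negligible in expectation. Indeed, we always have $\|\hat\theta\|\le C\Delta_0/\varepsilon$, $\|\beta_i\|^2\le L\|y_i-\Phi_i\hat\theta\|^2$ and $\|\phi(z)\|\le\sigma_f$. So $\mathrm{Err}(t)/\sigma^2$ has second moment polynomial in $M$ and $L$. By Cauchy–Schwarz, the failure events contribute at most $\sigma^2/(nt)$.

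**Part I.** By (8) and (14),
$$\frac{nt}{\sigma^2}\mathrm{Err}(t)=\sum_{\mathcal H}\|\Phi_i(v-\beta_i)+m_i\|^2\le5\Delta_*^2.$$
Since $\mathrm{Err}_0(t)=\sigma^2d/(nt)$, the claim follows.

**Part II.** We first show that, with high probability, all $g_0,\dots,g_n\in\mathbb H$ satisfy
$$t\sum_{\mathcal H}\int(g_0+g_i)^2d\nu_i\le2\sum_{\mathcal H}\sum_{s\le t}(g_0+g_i)(z_i(s))^2+L\sigma_f^2\sum_{j=0}^n\|g_j\|_{\mathbb H}^2.\tag{15}$$
Given $\mathcal B$, the double sum is the quadratic form of an operator $\hat\Sigma$ on $\mathbb H^{n+1}$. This operator is a sum of independent rank-one operators of norm at most $2\sigma_f^2$. Let $\Sigma$ be its mean.

Conjugate by $(\Sigma+L\sigma_f^2I)^{-1/2}$. The summands and the variance then have norm at most $2/L$, and the variance has trace at most $4nt/L^2$. By (F2), $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+L\sigma_f^2I)$ with high probability. This is (15).

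Take $g_0=-\phi^{\mathsf T}v$, $g_i=\phi^{\mathsf T}\beta_i$ for $i\in\mathcal H$, and $g_i=0$ otherwise. By (14) and Lemma 1, the right side of (15) is at most $4L^2(1+\kappa)\sigma^2\Delta_*^2$. Since $\tilde\eta_i-\eta=g_0+g_i-\eta^\perp$, Lemma 1 gives
$$\mathbb E\,\mathrm{Err}(t)\le C(1+\kappa)L^{12}\frac{\sigma^2(\mathbb Ed+\alpha^2n+1)}{nt}+4\,\mathrm{Err}_0(t).$$

Finally, let $W=\sigma^{-2}\sum_{i,s}\ker(z_i(s),\cdot)\otimes\ker(z_i(s),\cdot)$, and let $W'$ be an independent copy. The resolvent identity implies
$$\operatorname{tr}\big[(W-W')\big((I+W)^{-1}-(I+W')^{-1}\big)\big]\le0.$$
Taking expectations yields
$$\mathbb Ed=\mathbb E\operatorname{tr}[W(I+W)^{-1}]\le\mathbb E\operatorname{tr}[W'(I+W)^{-1}]=nt\,\mathrm{Err}_0(t)/\sigma^2.\qquad∎$$

### 5.4 Proof of Theorem 3

In each attack below, the Byzantine agents run the protocol on possibly false observations.

**Part I.** Let them use their true observations. No prediction has smaller mean squared error than the posterior mean, and each agent is benign with probability at least $1/2$.

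**Part II.** We use a Bayesian version of the classical contamination argument (Huber, 1964; Chen, Gao and Ren, 2018). Assume $\alpha>0$. Fix $z_0$, and let $\vartheta$ be $\eta(z_0)$ normalized to variance one. Then $\eta=\vartheta g+\eta'$, where $\eta'$ is independent of $\vartheta$ and $k_0\sigma_f\le g\le\sigma_f$.

Reveal $\eta'$ and the inputs to everyone. The normalized data of agent $j$ then reduce to a vector with density $p_{j,\vartheta}$, that of $\mathcal N(\vartheta\mathbf g_j,I)$. Here $\|\mathbf g_j\|\le\sqrt{\kappa t}$.

Partition the line into intervals of length $\ell=\alpha/\sqrt{\kappa t}\le1$, and also reveal the interval $\mathcal I$ containing $\vartheta$. We have
$$\int\sup_{x\in\mathcal I}p_{j,x}=1+\frac{\ell\|\mathbf g_j\|}{\sqrt{2\pi}}\le\frac1{1-\alpha}.$$
The normalized supremum $\bar p_j$ therefore dominates $(1-\alpha)p_{j,\vartheta}$. A Byzantine agent $j$ draws its data from the density $(\bar p_j-(1-\alpha)p_{j,\vartheta})/\alpha$.

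Given that agent $i$ is benign, the other agents' data have joint density $\prod_{j\ne i}\bar p_j$. They carry no further information about $\vartheta$. The posterior log-density on $\mathcal I$ thus has derivative
$$-x+\|\mathbf g_i\|^2(\vartheta-x)+\langle\mathbf g_i,\xi_i\rangle .$$
With probability above $0.9$, $|\vartheta|\le2$ and $|\langle\mathbf g_i,\xi_i\rangle|\le2\|\mathbf g_i\|$. The log-density then varies by at most $6$ on $\mathcal I$, so the posterior variance is at least $c\ell^2$. At every input, the mean squared error of agent $i$ is consequently at least $ck_0^2\sigma_f^2\ell^2=ck_0^2\sigma^2\alpha^2/t$.

**Part III.** Let $z,z'$ have a nonsingular Gram matrix. Let a group of $\lfloor\alpha n\rfloor$ agents sample only at $z$, and let the rest sample only at $z'$. Reveal $\eta(z')$. Then $\eta(z)$ is a known number plus $s\vartheta$, where $s>0$ and $\vartheta\sim\mathcal N(0,1)$.

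Take $t$ large enough that $\ell=\sigma/(s\sqrt t)\le1$. Put $\vartheta'=\vartheta+\ell$ if $\lfloor\vartheta/\ell\rfloor$ is even, and $\vartheta'=\vartheta-\ell$ otherwise. The adversary corrupts each member of the group independently with probability $1/2$, and the corrupted members simulate $\vartheta'$.

For a benign member, the law of the other agents' data depends only on the unordered pair $\{\vartheta,\vartheta'\}$. Its own sample mean separates the two values by one standard deviation. With constant probability its posterior odds are therefore bounded, so its mean squared error is at least $cs^2\ell^2=c\sigma^2/t$. Summing over the group proves the claim. ∎

## 6 Conclusion

When the Byzantine agents form a random minority and the inputs are known, the optimal error of federated GPR is the attack-free error plus $\sigma^2\alpha^2/t$, up to logarithmic factors. One message per agent and polynomial time suffice, however different the agents' inputs are. The result is theoretical: the logarithmic powers are large and have not been optimized, and the variance test relies on Gaussian noise of known variance. Removing the logarithms and allowing inputs that depend on past observations remain open.

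## References

Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R. and Rizk, G. (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*; arXiv:2010.04157.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68.

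Hopkins, S., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*.

Hsu, D., Kakade, S. and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability* 17.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

Karimireddy, S. P., He, L. and Jaggi, M. (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.

Lai, K., Rao, A. and Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Rudelson, M. (1999). Almost orthogonal submatrices of an orthogonal matrix. *Israel Journal of Mathematics* 111.

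Toso, L. F., Anderson, J., Gupta, N. and Pinot, R. (2026). On the gradient heterogeneity dynamics of adversarially robust federated regression. arXiv:2609.25705.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.

Zhang, X., Yuan, Z. and Zhu, M. (2025). Byzantine-resilient federated online learning for Gaussian process regression. arXiv:2507.14021.

Zhu, B., Wang, L., Pang, Q., Wang, S., Jiao, J., Song, D. and Jordan, M. I. (2023). Byzantine-robust federated learning with optimal statistical rates. *AISTATS*; arXiv:2205.11765.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
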